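# GENERALIZED BELIEF TRANSPORT IS TURING COMPLETE ABOVE A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized Belief Transport (GBT) places Bayesian, cooperative and discriminative learners on the boundary of a cube of parameters $\epsilon=(\epsilon_P,\epsilon_\eta,\epsilon_\theta)$. We show that the interior of the cube is divided by the inequality $\epsilon_\eta\epsilon_\theta>\epsilon_P(\epsilon_P+\epsilon_\eta)$. Wherever it holds, suitably designed cost matrices make GBT universal. With additional hypotheses, and observations coded as words of data, GBT approximates every continuous update rule on a box of log-odds. With periodic data, one finite cost matrix simulates a universal Turing machine. With i.i.d. data and any fixed rational $\epsilon$ in this region, no algorithm distinguishes learners whose belief in a given hypothesis exceeds $0.99$ infinitely often from those whose belief eventually stays at most $0.01$. This holds whether the data marginal is known or estimated. Wherever the inequality fails, every learner forgets exponentially fast, and the same problem is decidable.

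## 1 INTRODUCTION

A unifying framework for learning raises two questions: which learners it contains, and whether their behavior can be predicted. Wang, Wang and Shafto (2023) introduced GBT with both in mind. They located several classical learners on the boundary of its parameter cube, and proved limit theorems on parts of that boundary. For the long-run behavior of the interior, they reported simulations and a conjecture.

An interior learner is built from simple parts. It has finitely many hypotheses, keeps a belief over them, and solves one strictly convex problem per round. One might therefore expect it to behave like a compromise between the classical learners. We find that it can be as complex as any algorithm, even at parameters arbitrarily close to those of Bayes' rule.

We make three contributions, each valid at every interior point satisfying

$$\epsilon_\eta\epsilon_\theta>\epsilon_P(\epsilon_P+\epsilon_\eta).\tag{1}$$

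First, after enlarging the hypothesis set and coding the observations, GBT emulates every continuous update rule on a box of log-odds (Sec. 3.2). Second, GBT with a suitable fixed cost and periodic data is Turing complete (Sec. 4.2). Third, for rational parameters, the long-run behavior of GBT under i.i.d. data is undecidable in both sequential models of Wang et al. (Sec. 4.2). All three fail at interior points that violate (1). The costs we construct are large and highly structured, and we make no claim about typical costs. Proofs are in the Appendices.

**Notations.** The norm $\|\cdot\|$ is the sup norm, and derivatives are measured in the corresponding operator norms. We write $\operatorname{osc}y=\max y-\min y$, and $b^-$ for the negative part of a vector $b$. Standard basis vectors are $\mathbf e_u$, and $K_{(d,\_)}$ is row $d$ of $K$. Logarithms, powers and quotients of vectors are entrywise. Priors and marginals have positive entries.

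## 2 LEARNING AS A RECURRENT COMPUTATION

A GBT learner has finite sets of data and hypotheses, a cost matrix $C$, a data marginal $\eta$ and a belief $\theta$. It computes the unbalanced optimal transport plan

$$P=\arg\min_{P\ge0}\ \langle C,P\rangle-\epsilon_PH(P)+\epsilon_\eta\mathrm{KL}(P\mathbf 1|\eta)+\epsilon_\theta\mathrm{KL}(P^T\mathbf 1|\theta),$$

where $H(P)=-\sum P_{ij}(\log P_{ij}-1)$ and $\mathrm{KL}(a|b)=\sum(a_i\log(a_i/b_i)-a_i+b_i)$. On observing $d$, it replaces $\theta$ by the normalized row $P_{(d,\_)}$.

### 2.1 THE UPDATE IN LOGARITHMIC COORDINATES

Throughout, $\epsilon\in(0,\infty)^3$. Put $K=e^{-C/\epsilon_P}$ and

$$\alpha=\frac{\epsilon_\eta}{\epsilon_\eta+\epsilon_P},\qquad\beta=\frac{\epsilon_\theta}{\epsilon_\theta+\epsilon_P},\qquad N_j(w)=\sum_i\omega_iK_{ij}\Big(\sum_lK_{il}e^{w_l}\Big)^{-\alpha},$$

with *weights* $\omega=\eta^\alpha$. We represent a belief by $y=\log\theta$, modulo constant vectors.

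**Proposition 1.** *The GBT update on datum $d$ is*

$$y'=w(y)+\log K_{(d,\_)},\qquad\text{where } w(y)\text{ is the unique solution of }\ w=\beta\,(y-\log N(w)).\tag{2}$$

*Conversely, given any positive $K$, positive weights $\omega$ and marginal $\eta$, some non-negative cost produces the update (2) with marginal $\eta$.*

We may therefore design $K$ and $\omega$ freely. A row of $K$ has two roles: it shifts the belief when it is observed, and it contributes to the feedback $N$ in every round.

## 3 THE EXPRESSIVE POWER OF GBT

### 3.1 A THRESHOLD IN THE PARAMETER SPACE

Define the **gain** $g=\beta/(1-\alpha\beta)$. Inequality (1) is equivalent to $g>1$.

**Proposition 2.** *Let $k_*=\min K/\max K$. The map $w(\cdot)$ is $g$-Lipschitz for $\|\cdot\|$, and*

$$\operatorname{osc}(w(y)-w(\tilde y))\le g\,\big(1-\alpha\beta(1-\alpha\beta)k_*\big)\operatorname{osc}(y-\tilde y).$$

*Moreover, $\operatorname{osc}y'\le\beta\operatorname{osc}y+2\log(1/k_*)$.*

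For $g\le1$, every learner thus forgets its past exponentially fast. The region $g>1$ contains $(1,2,2)$ and the point $(1,40,40)$ simulated by Wang et al. It also contains $(1,t,3/t)$ for small $t>0$, which tends to the Bayesian learner $(1,0,\infty)$.

### 3.2 EMULATING OTHER LEARNERS

Describe a belief on $m$ hypotheses by its log-odds $x\in\mathbb R^{m-1}$ against one of them. A *learning rule* is a finite family of continuous maps $F_\sigma:Q\to Q$, one for each observation $\sigma$, on a box $Q=[-R,R]^{m-1}$.

**Theorem 3.** *Let $g>1$. Fix a learning rule, a point $x_0\in Q$ and $\delta>0$. There are a GBT learner with uniform marginal, whose hypotheses include the given $m$, and data words $W_\sigma$ of equal length, with the following property. For every sequence $\sigma_1,\sigma_2,\dots$, the log-odds $x_k$ after reading $W_{\sigma_1}\cdots W_{\sigma_k}$ lie in $Q$ and satisfy*

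$$\|x_k-F_{\sigma_k}(x_{k-1})\|\le\delta\qquad\text{for all }k\ge1.$$

*At these times, the additional hypotheses have total belief at most $\delta$.*

**Corollary 4.** *If $g>1$, then with this coding GBT simulates any finite automaton without error. It also tracks, to any accuracy and uniformly in time, the Bayesian filter of any finite hidden Markov model with positive transition and emission probabilities. If $g\le1$, the conclusion of Theorem 3 fails for some learning rule.*

## 4 SEQUENTIAL GBT: ASYMPTOTIC BEHAVIOR

### 4.1 BASICS

Wang et al. consider two models in which the data are i.i.d. with law $\eta$. In (**PS**), the learner uses the marginal $\eta$. In (**RS**), it uses the observed frequencies, smoothed by positive prior counts. We also consider **teaching**, where the marginal is fixed and a teacher may choose any data sequence.

A *two-counter machine* is a finite program that increments, decrements and tests for zero two non-negative counters. Such machines simulate Turing machines. In particular, it is undecidable whether a given machine halts from $(0,0)$, and some fixed machine has an undecidable set of halting inputs $(c,0)$ (Minsky, 1967, Ch. 14).

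### 4.2 RESULTS

$g\le1$**: Forgetful and predictable.**

**Proposition 5.** *Let $g\le1$, and let $\epsilon,C,\eta,\theta_0$ be rational. In (**PS**) and (**RS**), $\limsup_k\theta_k(h)$ is almost surely a constant that can be computed to any accuracy. With fixed marginal, the supremum of $\theta_k(h)$ over all data sequences, or along a given periodic sequence, can also be computed to any accuracy.*

$g>1$**: Universal and unpredictable.** Fix a rational $s\in(0,1/2)$.

**Theorem 6 (Turing completeness).** *Let $g>1$. For every two-counter machine there are a cost $C$, a hypothesis $h$, a periodic data sequence and priors $\theta^{(c)}$, $c\in\mathbb N$, such that the learner with uniform marginal and prior $\theta^{(c)}$ satisfies:*

- *$\theta_k(h)>1-s$ for some $k$, if the machine halts from $(c,0)$;*
- *$\theta_k(h)\le s$ for all $k$, otherwise.*

*For rational $\epsilon$, the cost and priors are rational, and $c\mapsto\theta^{(c)}$ is computable.*

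Random data are harder to handle. Every row of $C$ is eventually observed, and the rows arrive in every order, so the data could corrupt a computation or imitate its end. We prevent this by making the learner erase its work after any irregular datum.

**Theorem 7.** *Let $\epsilon$ be rational with $g>1$. From a two-counter machine one can compute rational $C,\eta,\theta_0$ and a hypothesis $h$ such that:*

1. *If the machine halts from $(0,0)$, some teaching sequence achieves $\theta_k(h)>1-s$. In (**PS**) and (**RS**), this inequality almost surely holds infinitely often. In (**PS**), $\liminf_k\mathbb P(\theta_k(h)>1-s)>0$.*
2. *Otherwise, $\theta_k(h)\le s$ for all $k$ under every teaching sequence, and hence in (**PS**). In (**RS**), almost surely $\theta_k(h)\le s$ for all large $k$.*

**Corollary 8.** *Fix a rational interior $\epsilon$, and either (**PS**) or (**RS**). Given rational $C,\eta,\theta_0$ and a hypothesis $h$, consider the problem of distinguishing*

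$$\limsup_k\theta_k(h)\ge0.99\ \text{ a.s.}\qquad\text{from}\qquad\limsup_k\theta_k(h)\le0.01\ \text{ a.s.}$$

*It is decidable if and only if $\epsilon_\eta\epsilon_\theta\le\epsilon_P(\epsilon_P+\epsilon_\eta)$. The same holds for the supremum of the beliefs in $h$ that a teacher can induce.*

Wang et al. conjecture that, for generic costs, $\sum_h\mathbb P(\theta_k(h)>1-s)$ has a limit in $(0,1)$. By Theorem 7, for general costs no algorithm decides whether a given term of this sum tends to zero. Our costs have exact symmetries, so the theorem does not address the generic statement.

## 5 RELATED WORK

The scaling form of unbalanced transport is due to Chizat et al. (2018). The closest asymptotic results concern the boundary of the cube (Wang et al., 2020; 2023). Propositions 2 and 5 use standard contraction arguments, and serve to show that the threshold is sharp.

Turing completeness is known for recurrent networks (Siegelmann and Sontag, 1995), for polynomial flows on spheres (Cardona et al., 2022), and for continuous-time replicator dynamics in games (Andrade et al., 2023). The closest undecidability results for beliefs concern probabilistic automata and partially observed planning (Madani et al., 2003). There, freely chosen transition matrices move probability between hidden states. In GBT the hypotheses are static, and a datum only multiplies the belief entrywise.

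Our proofs borrow several ideas. Smooth approximation by one layer of kernels follows the neural network literature (Hornik, 1991). Computing with growing waiting times recalls the alarm clock machines of Kilian and Siegelmann (1996), and the piecewise constant flows of Asarin et al. (1995). Protecting invariant subspaces by symmetry comes from the theory of heteroclinic cycles (Guckenheimer and Holmes, 1988).

## 6 CONCLUSIONS

One surface divides the interior of the GBT cube. On one side, all learners forget and their long-run beliefs are computable. On the other, suitable costs realize arbitrary computations, and no algorithm predicts long-run beliefs for all costs. Our simulation is slow, and the event in Theorem 7(1) can be extremely rare. Efficient simulation, and undecidability on the boundary of the cube, are not addressed here.

## A PROOFS FOR SECTIONS 2 AND 3

*Proof of Proposition 1.* The first-order conditions give $P=\operatorname{diag}(u)K\operatorname{diag}(v)$, with $u=(\eta/Kv)^\alpha$ and $v=(\theta/K^Tu)^\beta$. Taking $w=\log v$ gives (2). We have $D\log N=-\alpha A$, where

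$$A_{jl}=\sum_i\frac{\omega_iK_{ij}(Kv)_i^{-\alpha}}{N_j}\cdot\frac{K_{il}v_l}{(Kv)_i}$$

is a stochastic matrix. So $w(y)$ is the fixed point of an $\alpha\beta$-contraction.

Multiplying row $i$ of $K$ by $t_i$ has the same effect as multiplying $\omega_i$ by $t_i^{1-\alpha}$. A common factor has no effect on beliefs. For the converse, take $t_i=t(\omega_i/\eta_i^\alpha)^{1/(1-\alpha)}$ with $t$ small. $\square$

By this contraction and the implicit function theorem, a small change of $\log N$, in $C^0$ or $C^2$, causes a comparably small change of $w(\cdot)$. We use this repeatedly.

*Proof of Proposition 2.* We have $Dw=\beta(I-\alpha\beta A)^{-1}$. This is $g$ times a stochastic matrix that dominates $\alpha\beta(1-\alpha\beta)A$. Every row of $A$ dominates $k_*v/\sum_lv_l$, which gives both Lipschitz bounds. The last claim follows from (2) and $\operatorname{osc}\log N\le\log(1/k_*)$. $\square$

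### A.1 THE EMULATOR

Assume $g>1$. Let a finite group $\Gamma$ permute the coordinates of $\mathbb R^{\mathcal I}$. Let $F_\sigma$ be finitely many smooth $\Gamma$-equivariant maps of this space with $F_\sigma(0)=0$. Fix $Q=[-R,R]^{\mathcal I}$ and a small $\delta>0$. Each parameter below is chosen after all those introduced before it.

**Step 1: Ideal layers.** A *layer* consists of a reference hypothesis, indexed $0$, and one hypothesis for each element of $\mathcal I$. Its *internal state* is the vector of log-odds against its reference. We use a layer $X$, and a layer $Y_\sigma$ for each $\sigma$. There are *links* $X\to Y_\sigma$ carrying $F_\sigma$, and $Y_\sigma\to X$ carrying the identity.

For a probability vector $\rho$ on a layer, put $k_\rho(x)=(\rho_0+\sum_j\rho_je^{x_j})^{-\alpha}$. A *mixture* is a finite convex combination of these kernels. The constant $1$ is a kernel.

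The span of the kernels is $C^2$-dense on every box. Indeed, iterated difference quotients of $(1+\sum_jt_je^{x_j})^{-\alpha}$ at $t=0$ converge to nonzero multiples of all the monomials in $e^x$.

For a link carrying $F$, approximate $F(x)/\beta-F(x/g)$ in $C^2$ by a map $\phi$ with $\phi_j=\sum_\rho c_{j\rho}k_\rho$. Do this on a centered box containing neighborhoods of $Q$ and all $F_\sigma(Q)$. Subtracting constants and averaging over $\Gamma$, we may assume that $\sum_\rho c_{j\rho}=0$ and that the coefficients are $\Gamma$-invariant. With $c>\max|c_{j\rho}|$ and $\tau=g^{-J}$, set

$$\psi_0=1+\tau c\sum_\rho(k_\rho-1),\qquad\psi_j=\psi_0-\tau\phi_j.$$

For large $J$ these are mixtures, and $\log(\psi_0/\psi_j)=\tau\phi_j+O(\tau^2)$ in $C^2$. For ordered pairs of layers without a link, including a layer with itself, set all $\psi_j=1$.

The *ideal step $S$* multiplies the state $x^S$ of layer $S$ by $g$. It updates every other layer by

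$$x_j\mapsto\beta x_j+\beta\log(\psi_0/\psi_j)(gx^S),$$

using the mixtures from $S$ to that layer. The *ideal step $*$* multiplies all states by $\beta$.

Suppose that $t$ consecutive steps $S$ end with $x^S=x$. A layer linked to $S$ through $F$ then gains

$$\tau\sum_{i<t}\beta^{i+1}\phi(g^{-i}x)+O(\tau^2).$$

Up to the approximation error, the sum telescopes to $F(x)-\beta^tF(g^{-t}x)$.

By Dirichlet's approximation theorem, there are integers $L,L'\to\infty$ with $\beta^Lg^{L'}\to1$. Consider the following schedule, where exponents denote repetition, and let $p$ be its length:

$$X,\ *^L,\ X^{L'-1};\qquad *^L,\ Y_\sigma^{L'+J};\qquad *^L,\ X^{L'+J}.\tag{3}$$

Suppose that $X$ starts at $x\in Q$. The first part restores $x$ and writes approximately $\tau F_\sigma(x)$ into $Y_\sigma$. The second amplifies this to $F_\sigma(x)$ and writes $\tau F_\sigma(x)$ into $X$. The third amplifies $X$ and leaves the other layers of size $O(\tau)$. The old content of a layer being written contributes $O(\beta^L/\tau)$ to the result.

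Choose the approximations, then $J$, then $L$ and $L'$. The schedule becomes as close as we wish in $C^2$ to $(x,x^Y)\mapsto(F_\sigma(x),0)$, for $x\in Q$ and $\|x^Y\|\le1$. We also require

$$\beta^p\le\min\{\delta/4,\ (1-\beta)/2\},\qquad g\beta^{p-1}\le1/2.$$

**Step 2: Wiring data.** For each layer hypothesis $j$, create one row for each way of selecting, for every layer $S$, a kernel $\rho^S$ from the mixture that $S$ sends to $j$. Its weight is the product of the mixture coefficients. The rows belonging to $j$ then have total weight one. For a small $\nu>0$, such a row has entries

$$K_{il}=\mathbf 1[l=j]+\nu\rho^S_l+\nu^2\qquad(l\in S).$$

We also allow any number of *blank* hypotheses, with entry $\nu$ in every wiring row.

Suppose that $v=e^w$ is supported on one layer $S$, with bounded internal state $x$, and scale it so that the reference has $v=1$. Rows not belonging to $j$ contribute $O(\nu^{1-\alpha})$ to $N_j$. Hence, as $\nu\to0$, with all derivatives,

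$$N_j\to e^{-\alpha w_j}\quad(j\in S),\qquad\nu^\alpha N_j\to\psi_j(x)\quad(j\text{ in another layer}).$$

Since $1/\beta-\alpha=1/g$, equation (2) turns into the ideal step $S$. If $v$ is supported on the blanks, the $N_j$ of the layer hypotheses agree up to factors $1+O(\nu)$. This gives the ideal step $*$.

**Step 3: Clock data.** Take a directed graph with vertex set $V$, made of cycles that meet only at a vertex $o$. Each cycle is a concatenation of *blocks*. A block for $\sigma$ is a path of $p$ edges whose tails are labeled by (3).

Add a blank $*$, and a blank *guard* for every $U\subseteq V$. Fix $0<\gamma<(1-\beta)/2$. For $b\in\mathbb R^V$, define

$$\ell_j(b)=\sum_{u\text{ labeled }S}b(u)\quad(j\in S),\qquad\ell_U(b)=(1-\gamma)\sum_{u\in V}b(u)-2\sum_{u\in U}b(u),$$

where $S$ is a layer or $\{*\}$. Each edge $d:u\to u'$ is a *clock datum*, for now of weight zero, with

$$\log K_{(d,\_)}=M\,\ell(\mathbf e_{u'}-\beta\mathbf e_u)+\varsigma_d.$$

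Here $M$ is large. The *shift* $\varsigma_d$ acts on the internal state of $X$, and may be nonzero only on the last edge of a block. If a shift is not $\Gamma$-invariant, we add parallel edges carrying all its images.

Define the *position* by $b_0=\mathbf e_o$ and

$$b_k=\beta b_{k-1}+\begin{cases}\mathbf e_{u'}-\beta\mathbf e_u&\text{if }d_k:u\to u',\\0&\text{if }d_k\text{ is a wiring datum.}\end{cases}\tag{4}$$

Along a path from $o$, the position is the basis vector of the current vertex. In general, $0\le\sum_ub_k(u)\le1$ and $\|b_k\|_1\le(1+\beta)/(1-\beta)$.

At a vertex $u$, define the *level coordinate* of a reference or a blank $j$ as its entry of $y-M\ell(\mathbf e_u)$, minus that of the reference of $X$, divided by $\gamma M/4$. Suppose that these coordinates lie in $[-1,1]$ and the internal states are bounded. Then the hypotheses named by the label of $u$ exceed all others in $y$ by $\gamma M/2-O(1)$.

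Since $\operatorname{osc}\log N\le\log(3/\nu^2)$, they also lead in $w$ by a multiple of $M$. So $\log N$ differs from its value in Step 2 by an exponentially small amount, with derivatives. Along an edge leaving $u$, each level coordinate is multiplied by $\beta$, up to $O(1/M)$ in $C^2$. The rescaling multiplies the exponentially small errors by at most $O(M^2)$.

**Step 4: Probes.** Probes are optional hypotheses that display information without affecting the computation. Choose a $\Gamma$-fixed *parent* $j$ and an affine function $a_0$ on $\mathbb R^V$. For large $\Lambda$, common to all probes, put $a(b)=a_0(b)-\Lambda(1-\sum_ub(u))$. The column of the probe is that of $j$, multiplied by $e^{a(0)}$ on wiring rows and by $e^{a(\mathbf e_{u'}-\beta\mathbf e_u)}$ on the edge $u\to u'$.

Let $r$ be the log-odds of the probe against its parent. By (2) and (4), each round multiplies $r-a(b)$ by $\beta$. In a wiring row, the ratio of the probe's term to its parent's term is $e^{\beta r+(1-\beta)a(0)}$. This is exponentially small in $\Lambda$ whenever $r\le(1-\beta)\Lambda/2+O(1)$.

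At a vertex $u$, we give the probe the level coordinate $2(r-a(\mathbf e_u))/((1-\beta)\Lambda)$. The conclusions of Step 3 then persist.

**Step 5: Positive weights and rounding.** Give the clock data a common positive weight. As it tends to zero, its effect on $\log N$ tends to zero with derivatives, uniformly in $w$, because $K$ is now a fixed positive matrix. Apply Proposition 1 with any $\Gamma$-invariant marginal, and round the costs to nearby rationals in a $\Gamma$-invariant way.

Call the level coordinates and the states of the layers $Y_\sigma$ *auxiliary*. Composing $p$ rounds proves the following.

**Lemma 9.** *A block for $\sigma$ acts by a smooth $\Gamma$-equivariant map $G$, followed by its shift. On the domain where $x\in Q$ and the auxiliary coordinates lie in $[-1,1]$, the map $G$ is within $\delta$ in $C^2$ of $(x,\mathrm{aux})\mapsto(F_\sigma(x),0)$.*

We call such a map a *$\delta$-copy* of $F_\sigma$.

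*Proof of Theorem 3.* Approximate each $F_\sigma$ by a smooth map sending $Q$ into its interior. Apply Lemma 9 to $F_\sigma-F_\sigma(0)$, with a smaller tolerance, trivial $\Gamma$ and no probes. Use one single-block cycle $W_\sigma$ for each $\sigma$, with shift $F_\sigma(0)$. Each cycle maps the domain into itself. Start at $y=M\ell(\mathbf e_o)+x_0$. The vertex $o$ is labeled $X$, so at each visit the other hypotheses have belief exponentially small in $M$. $\square$

*Proof of Corollary 4.* For an automaton, represent the states by distinct points, and choose maps that implement the transitions and are constant near those points. The filtering maps have bounded images and strictly contract $\operatorname{osc}$ (Birkhoff, 1957), so their errors sum geometrically.

For the last claim, take the maps $-1$, $1$ and $\max(-1,\min(1,2x))$ on $[-1,1]$, with $\delta=1/4$. An emulator would remember forever which constant map came first, while the third map is repeated. This contradicts Proposition 2 when $g\le1$. $\square$

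## B A COUNTER MACHINE THAT SURVIVES APPROXIMATION

An error $\delta$ in each block could destroy an unbounded computation. We now build a map whose *equivariant* $\delta$-copies all compute correctly forever. In this section, implied constants depend only on the machine and on a number $\kappa\ge1$. They do not depend on the number of auxiliary coordinates.

### B.1 TIMERS

A *timer* $a$ has a reading $T_a$. In each control state $q$, it either is *parked* at $0$, or *approaches* at rate $r_a(q)=-1$, or recedes at a rate $r_a(q)\in\{1,2,8\}$. When an approaching timer reaches $0$, it *rings*, and the state changes to a successor $q\cdot a$.

A *program* consists of instructions $I$. Each specifies a counter $i\in\{1,2\}$, a factor $\lambda\in\{2,8\}$, and successors $\mathrm{next}(I,t)$ for $t\in\{0,1\}$. We use a triple of timers for each counter, and a list of further timers: $\mathsf{cmp}_0,\mathsf{cmp}_1$, followed by one timer $\mathsf{ret}_I$ for each instruction. In the table, timers not mentioned have rate $1$.

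| State | Timers | Successor |
|---|---|---|
| $\mathrm{Park}_j(I)$ | the first $j-1$ listed timers are parked; the $j$-th approaches | $\mathrm{Park}_{j+1}(I)$, or $\mathrm{Call}(I)$ after the last |
| $\mathrm{Call}(I)$ | triple $i$ approaches; $\mathsf{cmp}_0,\mathsf{cmp}_1$ are parked; $\mathsf{ret}_{I'}$ has rate $2$ for $I'\ne I$ | $\mathrm{First}(i,\lambda,a)$, if $a$ rang |
| $\mathrm{First}(i,\lambda,a)$ | $a$ has rate $\lambda$; the rest of triple $i$ approaches; $\mathsf{cmp}_1$ has rate $2$ | $\mathrm{Second}(i,a')$, where $a'$ has not yet rung |
| $\mathrm{Second}(i,a')$ | $a'$ approaches; the rest of triple $i$ and $\mathsf{cmp}_0$ have rate $2$ | $\mathrm{Compare}$ |
| $\mathrm{Compare}$ | $\mathsf{cmp}_0,\mathsf{cmp}_1$ approach | $\mathrm{Return}_t$, if $\mathsf{cmp}_t$ rang |
| $\mathrm{Return}_t$ | all $\mathsf{ret}_I$ approach | $\mathrm{Park}_1(\mathrm{next}(I,t))$ or $\mathrm{Halt}$, if $\mathsf{ret}_I$ rang |

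The state $\mathrm{Halt}$ has no successor. The initial state $q_0$ is $\mathrm{Park}_1$ of the first instruction. The group $\Gamma_0=S_3\times S_3$ permutes the two triples and preserves the table.

The states $\mathrm{First}$ and $\mathrm{Second}$ do not remember $I$. This will make their errors the same at every call.

### B.2 THE SMOOTH MAP

The coordinates are a *latch* $z_q$ for each state, an output $x_{\rm out}$, and two coordinates for each timer $a$, with half-difference $\xi_a$. The reading is $T_a=-\log\xi_a$. The group $\Gamma$ is generated by $\Gamma_0$ and the swaps within each of these pairs.

Fix smooth nondecreasing functions as follows:

- $\chi_1$ is $0$ below $1/8$ and $1$ above $1/4$;
- $\chi_2$ is $0$ below $1/2$ and $1$ above $3/4$;
- $f$ is odd, with $f(\xi)=e\xi$ on $[0,1/4]$ and $f=1$ on $[1/2,\infty)$.

Let $f_{q,a}=f$ if $a$ is parked or approaching in $q$. Otherwise let $f_{q,a}(\xi)=e^{-r_a(q)}\xi$. With $\chi_\emptyset=\prod_q(1-\chi_2(z_q))$, define $F_{\rm run}$ by

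$$z_q'=\Big[1-(1-\chi_1(z_q))\prod_{q'\cdot a=q}\big(1-\chi_2(z_{q'})\chi_2(|\xi_a|)\big)\Big]\prod_{q''\text{ successor of }q}(1-\chi_2(z_{q''})),$$

$$\xi_a'=\frac{\chi_\emptyset\,\xi_a/e+\sum_q\chi_2(z_q)f_{q,a}(\xi_a)}{\chi_\emptyset+\sum_q\chi_2(z_q)},\qquad x_{\rm out}'=2\kappa\,\chi_2(z_{\rm Halt}).$$

The half-sums of the pairs are sent to $0$, and we count them as auxiliary. The denominator is at least $1$. The map is equivariant, fixes $0$, and sends the box $Q$ of radius $2\kappa+2$ into its interior.

Let $G$ be a $\delta$-copy. The swap for timer $a$ negates $\xi_a$ and the vector $\upsilon_a$ of corresponding half-differences in the layers $Y_\sigma$. By equivariance, these components of $G$ vanish when $(\xi_a,\upsilon_a)=0$.

Integrate their derivatives along the segment from that subspace, and replace $\upsilon_a$ by the *slope* $\upsilon_a/\xi_a$. For $0\le\xi_a\le2$ and slopes of norm at most $1$, we obtain

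$$\xi_a'=m_a\xi_a,\qquad\text{new slope}=O(\delta)\text{ in }C^1.\tag{5}$$

Here $m_a$ is within $O(\delta)$ in $C^1$ of the corresponding multiplier of $F_{\rm run}$, which lies in $[e^{-8},4]$. Thus the errors in a timer are multiplicative, however small $\xi_a$ is.

Say that a point is *in state $q$* if all $\xi_a\in(0,2]$ and, up to $O(\delta)$, we have $z=\mathbf e_q$, parked timers have $\xi_a=1$, and slopes and auxiliary coordinates vanish. For $q\ne\mathrm{Halt}$, the output must also be $O(\delta)$.

**Lemma 10.** *There is a constant $E$ such that, for small $\delta$, every $\delta$-copy has rates $\tilde r_a(q)=r_a(q)+O(\delta)$, invariant under $\Gamma_0$, with the following property.*

*Let a point be in state $q$, and let $a$ be approaching with $T_a\ge E$. Put $\Delta=T_a/|\tilde r_a(q)|$. Put $T^*_{a'}=T_{a'}+\tilde r_{a'}(q)\Delta$, or $T^*_{a'}=0$ if $a'$ is parked. Suppose that $T^*_{a'}\ge2E$ for every $a'\ne a$ that approaches in $q$ or in $q\cdot a$.*

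*Then after $\Delta+O(1)$ iterations the orbit is in state $q\cdot a$, with readings within $E$ of $T^*$. Meanwhile, the latches of all other states stay $O(\delta)$.*

*Proof.* Let $\zeta$ collect all coordinates except the unparked $\xi$'s. While the approaching timers have $\xi\le1/4$, the $\zeta$-components of $F_{\rm run}$ are locally constant. So those of $G$ have derivative $O(\delta)$.

Setting the unparked $\xi$'s to zero therefore gives a contraction, with a fixed point $\zeta_q$. Define $\tilde r_{a'}(q)=-\log m_{a'}(\zeta_q,0)$. Uniqueness of the fixed points gives the invariance.

Each unparked $\xi$ is bounded, and either grows or decays geometrically. Hence its sum over this stretch of the orbit is $O(1)$. Also,

$$\|\zeta'-\zeta_q\|\le\tfrac12\|\zeta-\zeta_q\|+O\big(\max_{a'\text{ unparked}}\xi_{a'}\big).$$

So the sum of $\|\zeta-\zeta_q\|$ is $O(1)$ as well. By (5), the readings follow the rates $\tilde r$ with total error $O(1)$, regardless of the length of the stretch. For large $E$, the first approaching timer with $\xi>1/4$ is therefore $a$, at time $\Delta+O(1)$.

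Write $q'=q\cdot a$. As long as $z_{q'}\le1/2$, the timers obey $q$ and $z_q$ stays near $1$. In successive iterations, $\xi_a$ then exceeds $1/2$, comes near $1$, and brings $z_{q'}$ near $1$. So within three iterations there is a first time with $z_{q'}>1/2$. At that time $\xi_a$ is near $1$, since it must already have exceeded $1/2$.

One iteration later $z_{q'}$ is near $1$, and after one more $z_q$ is near $0$. Timers parked in $q'$ are governed by $f$ in both states, so they stay near $1$. Each reading moves by $O(1)$ during these iterations. By the assumption on $T^*$, no other latch is triggered. $\square$

### B.3 COUNTERS

Order the readings of a triple, and let $D,D'$ be its lower and upper *gaps*. Let $D_0$ be a large constant. At the start of each instruction we maintain the following:

- all gaps are at least $D_0/2$;
- the least reading of each triple is at least $(D+D')/20$;
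- $|\log(D'/D)|\ge1/2$ for both triples.

We follow one instruction using Lemma 10.

**The gaps.** A state fixed by a transposition gives the two exchanged timers exactly the same rate. So gaps change by only $O(1)$ in each state, except those of triple $i$ in $\mathrm{First}$ and $\mathrm{Second}$. These two states last $D(1+O(\delta))+O(1)$ and $D'(1+O(\delta))+O(1)$. They reverse the order of the triple, and give

$$(D,D')\mapsto(\tilde\mu_iD',\ \tilde\lambda_{i,\lambda}D)+O(1),\qquad\tilde\mu_i=2+O(\delta),\quad\tilde\lambda_{i,\lambda}=\lambda+O(\delta).\tag{6}$$

The factors are ratios of rates $\tilde r$. By invariance, they depend only on the indicated subscripts.

**The comparison.** On entering $\mathrm{Compare}$, the timers $\mathsf{cmp}_0$ and $\mathsf{cmp}_1$ read $D+2D'$ and $2D+D'$, up to $O(\delta(D+D')+1)$. Here $D,D'$ are the old gaps. So $t=\mathbf 1[D'>D]$, with a winning margin proportional to $D+D'$.

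During $\mathrm{Compare}$ the triple recedes by at least $0.9(D+D')$, while its new gaps sum to at most $9(D+D')$. This restores the second invariant, and further receding preserves it.

**The return.** Let $\Delta\ge(D+D')/21$ be the duration of $\mathrm{Call}(I)$. It gives $\mathsf{ret}_I$ a lead of $\Delta(1-O(\delta))-O(1)$. The following states, through $\mathrm{Return}_t$, last $O(\Delta)$ in total. They change this lead by $O(\delta\Delta+1)$. So $\mathsf{ret}_I$ rings first.

All these margins are at least a constant multiple of $D_0$. So is the reading of each timer when it starts to approach. In particular, $\mathsf{cmp}_0$ recedes throughout $\mathrm{Return}_t$, and the other listed timers recede throughout $\mathrm{Park}_1$. Thus Lemma 10 applies at every transition.

By (6), an instruction reports the sign of $x_i=\log(D'/D)$ and applies the reflection

$$x_i\mapsto\log(\tilde\lambda_{i,\lambda}/\tilde\mu_i)-x_i,$$

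with error $O(1/\min(D,D'))$. Put $A_i=\log(\tilde\lambda_{i,8}/\tilde\lambda_{i,2})=\log4+O(\delta)$. Represent the counter value $c$ by $x_i=-\log2+cA_i$.

The factors $(2,8)$, applied in this order, translate $x_i$ by $A_i$. The factors $(8,2)$ translate it by $-A_i$. The factors $(2,2)$ leave it unchanged and test whether $c=0$. These compositions of reflections are exact, whatever the perturbed rates are.

Compile each step of the counter machine into tests of both counters, followed by at most one increment or decrement. Each triple is then used at bounded intervals, so its smaller gap grows geometrically. The accumulated error in $x_i$ is therefore $O(1/D_0)$ for all time. The error-free values, including the intermediate ones, have modulus at least $\log2-O(\delta)$. This proves the first and third invariants.

Call a point *ready with input $(c_1,c_2)$* if the following hold:

- the output, slopes, auxiliary coordinates and all latches except $z_{q_0}$ have modulus at most $\delta$;
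- all $\xi_a>0$, and all readings are at least $D_0$;
- triple $i$ has gaps within $1$ of $2D_0$ and $D_0e^{c_iA_i}$, and its least reading is at least their sum.

The latch $z_{q_0}$ is unrestricted.

**Lemma 11.** *Let $\delta$ be small and $D_0$ large, and iterate a $\delta$-copy from a ready point. If the machine does not halt on the input, then $x_{\rm out}\le\delta$ forever. If it halts and initially $z_{q_0}>1/2$, then $x_{\rm out}\ge2\kappa-\delta$ from some time on. This time is bounded in terms of the computation and the initial readings.*

*Proof.* Once $z_{q_0}>1/2$, the next point is in state $q_0$, and the analysis above applies. It remains to treat a wait of arbitrary length with $z_{q_0}\le1/2$.

During the wait, all timers recede, and the other latches and the output stay at most $\delta$. The current point and its image under $\pi\in\Gamma_0$ share the coordinate $z_{q_0}$. With this coordinate fixed, $G$ is $(1/e+O(\delta))$-Lipschitz in the coordinates of (5). So the distance between the two orbits decays geometrically.

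Consequently, the sum of $|\log m_{\pi a}-\log m_a|$ over the wait is $O(1)$. The gaps change by $O(1)$, which the analysis tolerates. $\square$

## C PROOFS FOR SECTION 4

*Proof of Proposition 5.* By Proposition 2, the log-beliefs stay in a computably bounded set, and all updates contract $\operatorname{osc}$ by a computable factor $c<1$. So $\theta_k$ is within a computable multiple of $c^L$ of the belief obtained by applying its last $L$ data to $\theta_0$.

Each supremum is therefore approximated by a maximum over the relevant words of length at most $L$. Under i.i.d. data, every word occurs infinitely often. So the $\limsup$ is approximated by the maximum over words of length $L$. In (**RS**) the marginal converges almost surely, and the additional error vanishes. $\square$

### C.1 READING THE OUTPUT

Let $e^{-\kappa}=s/20$. We add the following probes to the emulator:

- the target $h$, with parent the output hypothesis of $X$, and $a_0=\Lambda_0$;
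- a probe with parent the reference of $X$, and $a_0=\Lambda_0+\kappa$;
- for each $\mathbf s\in\{\pm1\}^V$, a probe with the same parent as $h$, and $a_0(b)=\Lambda_0-\kappa'+M'\langle\mathbf s,b-\mathbf e_o\rangle$.

Call $(y,b)$ *admissible* if $\operatorname{osc}(y-M\ell(b))\le B$ on the non-probe hypotheses, and $|r-a(b)|\le1/10$ for every probe.

In each round, the first quantity is multiplied by $\beta$ and then increased by at most $2\log(3/\nu^2)+O(1)$. The second is multiplied by $\beta$, up to the error of Step 5. So for a suitable $B$, independent of the graph, $\gamma$ and $M$ when shifts have norm at most $1$, every datum preserves admissibility. Moreover, every trajectory eventually becomes admissible, even if its marginals only converge to $\eta$.

Choose $\kappa'$, then $M'$ and $\Lambda_0$, large. For any prescribed $\gamma'>0$, comparing $h$ with the other hypotheses shows that admissible points satisfy

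$$\theta(h)>s/2\ \Longrightarrow\ x_{\rm out}>1\ \text{ and }\ \|b-\mathbf e_o\|_1<\gamma',\tag{7}$$

$$x_{\rm out}\ge2\kappa-\delta\ \text{ and }\ b\text{ close enough to }\mathbf e_o\ \Longrightarrow\ \theta(h)>1-s/2.\tag{8}$$

**Effectiveness.** Take $\chi_1,\chi_2,f$ computable together with their derivatives. The constants of Appendix B are then computable from the program. For rational $\epsilon$, each later choice must satisfy an explicit bound, or a strict bound on a computable smooth function and its derivatives over a box. It can therefore be found by search.

*Proof of Theorem 6.* Emulate $F_{\rm run}$ with one single-block cycle, and repeat that cycle as the data. Let $\theta^{(c)}$ be admissible and ready with input $(c,0)$, with $z_{q_0}$ near $1$. The position is always a basis vector. The claim follows from Lemmas 9 and 11, with (7) for $\gamma'=1$ and (8).

For rational $\epsilon$, the numbers $A_i$ are computable, because they come from fixed points of computable contractions. Readiness has positive tolerances, so a rational $\theta^{(c)}$ can be computed. $\square$

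### C.2 ARBITRARY DATA

*Proof of Theorem 7.*

**Step 1: The learner.** Emulate the three maps

$$F_{\rm run},\qquad F_{\rm amp}(x)=f(z_{q_0})\,\mathbf e_{q_0},\qquad F_{\rm keep}(x)=\chi_1(z_{q_0})\,\mathbf e_{q_0}.$$

After $p$ is fixed, choose a small $\varsigma>0$, then $\nu$, then a large integer $H$. The graph has two cycles. The *run cycle* is one block for $F_{\rm run}$. The *start cycle* consists of:

1. $H$ keep blocks, followed by the shift $\varsigma\,\mathbf e_{q_0}$;
2. $H$ amp blocks;
3. $H$ keep blocks, followed by a shift that adds $e^{-T_a}$ to each $\xi_a$.

Here the $T_a\ge\log(1/\varsigma)$ are readings that meet the conditions for input $(0,0)$ with slack.

By oddness, a keep block multiplies $\|(\xi_a,\upsilon_a)\|$ by $O(\delta)$. So for large $H$, part 3 takes every point in the domain of Lemma 9 to a ready point. With a parallel last edge, it gives a $\Gamma$-image of a ready point, which behaves in the same way.

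**Step 2: Two estimates off the intended path.** Let $Z$ be the space of vectors that are constant on each layer, and let $|y|_Z$ be the distance to $Z$. For an admissible point and any clock datum, we claim that

$$|y'|_Z\le g\,|y|_Z+O(\nu^{1-\alpha})+\|\varsigma_d\|,\tag{9}$$

and that $g$ may be replaced by $\beta$ if $\|b^-\|_1\ge2\gamma$. The implied constant does not depend on the graph. We may ignore probes, clock weights and rounding, whose effects are made smaller afterwards.

For $w\in Z$, all wiring rows belonging to one layer have the same value of $(Kv)_i$, since the $\rho^S$ are probability vectors. So $\log N(w)$ is within $O(\nu^{1-\alpha})$ of $Z$. The contraction in (2) then gives $|w(y)|_Z=O(\nu^{1-\alpha})$ for $y\in Z$. Proposition 2 now gives (9).

If $\|b^-\|_1\ge2\gamma$, take $U=\{u:b(u)<0\}$. Then $\ell_U(b)\ge\ell_j(b)+\gamma$ for every layer hypothesis $j$. So the blanks dominate $v$, and the round acts as the ideal step $*$, up to the stated errors.

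**Step 3: An irregular datum erases the layers.** Suppose that the data after time $k_0$ follow a path from a vertex $u_0$, while $d_{k_0}$ is a wiring datum or an edge ending elsewhere. Put $\mathbf d=b_{k_0}-\mathbf e_{u_0}$. We claim that

$$(1-\beta)/2\le\|\mathbf d\|_1\le2/(1-\beta).\tag{10}$$

The upper bound follows from (4). After a wiring datum, $\sum_ub_{k_0}(u)\le\beta$, which gives the lower bound.

Otherwise, let $d_{k_0}$ end at $u_*\ne u_0$, and set $\varphi(u)=\beta^{\operatorname{dist}(u_*,u)}$, using directed distance. Every edge $u\to u'$ has $\varphi(u')-\beta\varphi(u)\ge0$. For $d_{k_0}$ this quantity is at least $1-\beta^p$, because all cycles have length at least $p$. Hence $\langle\varphi,b_{k_0}\rangle\ge1-\beta^p$, whereas $\varphi(u_0)\le\beta$. This proves (10). It also holds when $k_0=0$ and $u_0\ne o$.

After $t$ steps of the path, at the vertex $u_t$, the position is $\mathbf e_{u_t}+\beta^t\mathbf d$. The entries of $\mathbf d$ have non-positive sum, so $\|\mathbf d^-\|_1\ge(1-\beta)/4$. At most one vertex carries more than half of $\mathbf d^-$. Except on visits to that vertex, which are at least $p$ steps apart,

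$$\|b^-_{k_0+t}\|_1\ge\beta^t(1-\beta)/8.$$

Let $t_1$ be the last time at which the right side is at least $2\gamma$. By Step 2 and $g\beta^{p-1}\le1/2$,

$$|y_{k_0+t_1}|_Z\le(g/\beta)\Big(2^{-t_1/p}B+2p\big(\varsigma+O(\nu^{1-\alpha})\big)\Big).$$

After a further number of steps that depends only on $\beta$, we have $\beta^t\|\mathbf d\|_1\le\gamma/20$. By admissibility, the level coordinates then lie in $[-1,1]$. A block boundary follows within $p$ more steps. By (9), these additional steps increase the last bound by a factor depending only on $p$, $\beta$ and $g$.

Now $t_1\to\infty$ as $\gamma\to0$. So for small $\varsigma$, $\nu$ and $\gamma$, chosen in this order, there is a number $t_*$ with the following property. Within $t_*$ steps, the path reaches a block boundary at which the point lies in the domain of Lemma 9, and all internal coordinates have modulus at most $\delta$. Call such a point *cleared*.

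Choose $\gamma'=\beta^{t_*}(1-\beta)/2$ in (7). Let $\theta_0$ be rational, admissible and cleared at $o$.

**Step 4: No false belief.** Suppose that $\theta_k(h)>s/2$ under some data sequence. Take the least $k_0$ such that $d_{k_0+1},\dots,d_k$ is a path ending at $o$, possibly empty.

If this path starts from $o$ at time $0$, it starts at a cleared point. Otherwise $b_k-\mathbf e_o=\beta^{k-k_0}\mathbf d$, so (7) and (10) force $k-k_0>t_*$. In both cases the path passes through a cleared point, and Lemma 9 governs it from there on.

If part 3 of the start cycle is traversed in full after that point, consider its last such traversal. It produces a ready point, up to symmetry, and only run blocks follow. By (7), $x_{\rm out}>1$ at time $k$. So the machine halts, by Lemma 11.

Otherwise, only keep blocks, run blocks and possibly the timer shift follow the cleared point. These leave all latches and the output at most $\delta$, contradicting (7).

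Thus, if the machine does not halt, $\theta_k(h)\le s/2$ for every data sequence. The same argument applies from any admissible point that follows a wiring datum.

**Step 5: A teaching word.** Suppose that the machine halts. From any admissible point, present a wiring datum, then at least $t_*$ run cycles, then the start cycle, and then many run cycles.

By Step 3, the layers are cleared, and they remain $O(\delta)$ under run blocks. By (9), a block without shift sends zero internal states to states of size at most $\varsigma/100$, provided $\nu$ is small. By Lemma 9, its error at internal states of norm $n$ is therefore at most $\delta n+\varsigma/100$.

Hence the first keep blocks reduce the norm to at most $\varsigma/50$. The shift makes $z_{q_0}\ge0.98\varsigma$ the largest coordinate. Each amp block at least doubles it until it exceeds $1/4$, and two more blocks bring it near $1$, where it stays. For large $H$, the start cycle thus ends at a ready point with $z_{q_0}>1/2$.

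During the final run cycles, Lemma 11 applies and the position at $o$ tends to $\mathbf e_o$. By (8), one fixed finite word gives $\theta(h)>1-s/2$ from every admissible point. Under i.i.d. data, this word occurs infinitely often. It also ends at any given large time with a fixed positive probability. This proves the claims for teaching and (**PS**).

**Step 6: The model (RS).** Choose a rational $\Gamma$-invariant $\eta$ that gives the clock data total probability at most $g^{-8}$. By the Borel–Cantelli lemma, almost surely, for all large $k$, the number $t$ of rounds since the last wiring datum satisfies $g^t\le g\,k^{1/4}$. Almost surely we also have $\|\eta_k-\eta\|=O(k^{-1/3})$, and the trajectory is eventually admissible.

At that last wiring datum, start a learner with fixed marginal $\eta$ from the belief of the (**RS**) learner. By Proposition 2, their log-beliefs at time $k$ differ by

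$$O(g^tk^{-1/3})=O(k^{-1/12}).$$

Steps 4 and 5 apply to the learner with fixed marginal, and each leaves a margin of $s/2$. Both conclusions therefore hold in (**RS**). $\square$

*Proof of Corollary 8.* If $g\le1$, compute the quantity to accuracy $0.1$ by Proposition 5. If $g>1$, Theorem 7 with $s=0.01$ reduces the halting problem to each of the stated problems. $\square$
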